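\documentclass[a4paper,12pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Trace}}
\newcommand{\ResReal}{\mathscr{R}}
\newcommand{\ResNet}{\mathscr{N}}
\newcommand{\ResPar}{\mathscr{P}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
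\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\begin{document}

\title{A short pathwise proof of the ResNet\\
approximation theorem for Kolmogorov PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Residual neural networks (ResNets) overcome the curse of dimensionality for
Kolmogorov partial differential equations with constant diffusion and Lipschitz
drift, provided that feedforward networks do so for the drift and the initial
condition. This is a theorem of Baggenstos and Salimova \cite{BS}, whose proof
combines a calculus of networks with the stochastic error analysis of Jentzen et
al.\ \cite{JSW}. In this article we give a short proof of the full theorem which
quotes only the Feynman--Kac formula and textbook facts. The analysis of the
Euler--Maruyama scheme is reduced to one deterministic inequality, valid for every
continuous driving path, and a single integer governs all approximation errors.
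The network is written down directly, using the accumulator of Mukhammadiev and
Salimova \cite{MS}. The argument covers all $L^p$-errors, $p\in(0,\infty)$, at
once and gives explicit exponents.
\end{abstract}

\tableofcontents

\section*{Notation}
\addcontentsline{toc}{section}{Notation}

\begin{notation}[Norms]
We write $\N=\{1,2,\dots\}$ and use $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$
for the Euclidean norm and scalar product. For $q\in[1,\infty)$ and a random
number or vector $\xi$ we put $\norm{\xi}_q=(\E[\norm{\xi}^q])^{1/q}$.
\end{notation}

\begin{notation}[Constants]
The relation $\alpha\lesssim\alpha'$ means that $\alpha\le C\alpha'$ for a finite
constant $C$ which depends only on the numbers $T,\kappa,p,\eta$ of
Section~\ref{sec:PDE}. In particular, $C$ does not depend on the dimension, the
discretization, the starting point, or the driving path.
\end{notation}

\section{Introduction}

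The residual neural networks (ResNets) of He et al.\ \cite{He} pass their state
along shortcut connections and correct it by the outputs of feedforward neural
networks (FNNs). This makes them natural candidates for approximating evolution
equations. Baggenstos and Salimova \cite[Proposition~4.2 \& Corollary~4.3]{BS}
confirmed this for Kolmogorov partial differential equations (PDEs) with constant
diffusion and Lipschitz drift. They showed that if FNNs approximate the data of
the PDE without the curse of dimensionality (CoD), then a ResNet with at most
$cd^c\epsilon^{-c}$ parameters approximates the solution in dimension $d$ up to an
$L^p$-error $\epsilon$. The activation function may be any continuous function. In
this article, in Proposition~\ref{main} and Corollary~\ref{cor} below, we give a
short proof of their theorem.

The approximating function is, as in \cite{BS}, an average of finitely many
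Euler--Maruyama trajectories with frozen noise. For PDEs, the idea of freezing a
good realization of a Monte Carlo scheme is due to Grohs et al.\ \cite{GHJW}, and
it was extended to nonlinear drifts by Jentzen et al.\ \cite{JSW}; see also
\cite{GJS}. It is a relative of Maurey's sampling argument, cf.\ \cite{Barron}.
We keep this idea and simplify the proof that it works. In \cite{BS} most of that
proof is imported. The a priori moment bounds and the weak error estimate come from
\cite[Section~4]{JSW}, where the latter is derived from a strong perturbation
estimate. The Monte Carlo bound comes from \cite[Corollary~2.5]{GHJW}, and the
computation which combines these results from \cite[pages 1193--1198]{JSW}.

Our proof uses none of these results. We compare the exact and the discrete
trajectory along an arbitrary continuous path, and we collect the dimension, the
starting point, and the size and roughness of the path in one number $R$. Two
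applications of Gronwall's inequality bound the error by a power of $R$ divided by
an integer $n$; see \eqref{key}. We then apply the law of averages to the
\emph{exact} trajectories, for which the mean is already the solution of the PDE.
Hence the mean of the numerical scheme never appears, and no moment estimate has to
be propagated through a differential equation. All that is needed is one moment of
$R$, which is an explicit functional of Brownian motion. With $n^2$ time steps,
$n^2$ samples, and data accuracy $1/n$, every error is of order $1/n$, so there are
no parameters to balance.

The individual tools are not new. Solving a stochastic differential equation path
by path is classical, see, e.g., \cite{Sussmann}. The cancellation of additive noise
is also used within \cite[Section~4]{JSW}, and weights which combine $\norm{x}$ with
a power of $d$ appear in \cite{GJS}. On the network side we replace the
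parallelizations of \cite[Sections~2 \& 3]{BS} by adding the samples one after
another. This accumulator is taken from Mukhammadiev and Salimova \cite{MS}, and the
layout with three registers appears in Neufeld and Nguyen \cite[Lemma~3.4]{NN}; see
\cite{KL} for an earlier register construction for FNNs. The articles \cite{MS,NN}
treat semilinear heat equations in $L^2$ by multilevel Picard approximations and do
not cover the theorem of \cite{BS}. In our situation the accumulator amounts to four
explicit maps. It also lowers the factor $\epsilon^{-(\kappa+6)}$ obtained in the
proof in \cite{BS} to $\epsilon^{-(\kappa+4)}$, where $\kappa$ is the constant in
the hypotheses.

Sections~\ref{sec:FNN} and~\ref{sec:ResNet} contain the definitions of FNNs and
ResNets, with one lemma each. Section~\ref{sec:PDE} contains the theorem and its
proof, and Section~\ref{sec:conc} some final remarks.

\section{Feedforward neural networks (FNNs)}\label{sec:FNN}

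The networks and complexity measures in this section and the next are those of
\cite{BS}. In particular, all parameters are counted, including those equal to
zero. We fix an activation function $a\in C(\R,\R)$ throughout and apply it to
vectors componentwise.

\begin{definition}[FNNs and their realizations]
An FNN is a tuple $\theta=((W_1,B_1),\dots,\allowbreak(W_L,B_L))$ with
$W_k\in\R^{l_k\times l_{k-1}}$ and $B_k\in\R^{l_k}$ for some
$L,l_0,\dots,l_L\in\N$. The set of FNNs is denoted by $\mathcal N$. The input
dimension, output dimension, and complexity of $\theta$ are
\[
\mathcal I(\theta)=l_0,\qquad \mathcal O(\theta)=l_L,\qquad
\mathcal P(\theta)=\textstyle\sum_{k=1}^L l_k(l_{k-1}+1).
\]
Its realization is given by $(\mathcal R_a\theta)(x_0)=W_Lx_{L-1}+B_L$, where
$x_k=a(W_kx_{k-1}+B_k)$ for $0<k<L$.
\end{definition}

We need only the standard fact that affine maps can be absorbed into the outer
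layers.

\begin{lemma}\label{affine}
Let $\phi\in\mathcal N$, let $i,j,D\in\N$ satisfy $i,j\le D$, and let
$Q\in\R^{\mathcal I(\phi)\times i}$, $U\in\R^{j\times\mathcal O(\phi)}$,
$b\in\R^j$. Then $v\mapsto U(\mathcal R_a\phi)(Qv)+b$ is the realization of an FNN
of complexity at most $D^2\mathcal P(\phi)$.
\end{lemma}

\begin{proof}
Replace the first matrix $W_1$ of $\phi$ by $W_1Q$. In the resulting FNN replace the
last pair $(W_L,B_L)$ by $(UW_L,UB_L+b)$. This gives the required realization. No
layer size is multiplied by more than $D$, so no summand $l_k(l_{k-1}+1)$ is
multiplied by more than $D^2$.
\end{proof}

\section{Residual networks (ResNets)}\label{sec:ResNet}

\begin{definition}[ResNets and their realizations]
A ResNet is a tuple $\Theta=(\Gamma_1,\theta_1,\dots,\allowbreak\Gamma_K,\theta_K)$
such that, for some $K,d_0,\dots,d_K\in\N$, we have $\theta_k\in\mathcal N$,
$\mathcal I(\theta_k)=d_{k-1}$, $\mathcal O(\theta_k)=d_k$, and
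$\Gamma_k\in\R^{d_k\times d_{k-1}}$ for all $k$. The set of ResNets is denoted by
$\ResNet$. The block $(\Gamma_k,\theta_k)$ acts as the map
$v\mapsto\Gamma_kv+(\mathcal R_a\theta_k)(v)$, and the realization
$\ResReal_a\Theta\in C(\R^{d_0},\R^{d_K})$ applies these maps in the order
$k=1,\dots,K$. The complexity of $\Theta$ is
\[
\ResPar(\Theta)=\textstyle\sum_{k=1}^K\bigl(\mathcal P(\theta_k)+d_kd_{k-1}\bigr).
\]
\end{definition}

The next lemma computes an average of $N$ Euler trajectories with $N$ steps each.
Following \cite{MS,NN}, the state $(x,y,s)$ of the network holds the input, the
current position, and a running sum.

\begin{lemma}\label{network}
Let $d,N\in\N$, $h\in\R$, let $z_{m,k}\in\R^d$ for $m,k\in\{1,\dots,N\}$, and let
$\phi^0,\phi^1\in\mathcal N$ have realizations $F\colon\R^d\to\R$ and
$G\colon\R^d\to\R^d$, respectively. Define
\[
y_{m,0}(x)=x,\qquad y_{m,k}(x)=y_{m,k-1}(x)+hG(y_{m,k-1}(x))+z_{m,k}.
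\]
Then there is $\psi\in\ResNet$ such that, for all $x\in\R^d$,
\[
(\ResReal_a\psi)(x)=\frac1N\sum_{m=1}^NF(y_{m,N}(x))
\qquad\text{and}\qquad
\ResPar(\psi)\le36\,d^2N^2\bigl(\mathcal P(\phi^0)+\mathcal P(\phi^1)\bigr).
\]
\end{lemma}

\begin{proof}
For $x,y,z\in\R^d$ and $s\in\R$ let
\begin{align*}
J(x)&=(x,x,0), & E_z(x,y,s)&=(x,y,s)+(0,\,hG(y)+z,\,0),\\
\pi(x,y,s)&=s, & H(x,y,s)&=(x,x,s)+(0,\,0,\,F(y)/N).
\end{align*}
Each of these maps has the form $v\mapsto\Gamma v+U(\mathcal R_a\phi)(Qv)+b$ with
$\phi\in\{\phi^0,\phi^1\}$; for $J$ and $\pi$ take $U$, $Q$, $b$ equal to zero. By
Lemma~\ref{affine} with $D=3d\ge 2d+1$, each is a single block of complexity at most
$9d^2(\mathcal P(\phi)+1)\le9d^2(\mathcal P(\phi^0)+\mathcal P(\phi^1))$. The map
$S_m=H\circ E_{z_{m,N}}\circ\dots\circ E_{z_{m,1}}$ sends $(x,x,s)$ to
$(x,x,s+F(y_{m,N}(x))/N)$. Hence $\pi\circ S_N\circ\dots\circ S_1\circ J$ is the
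required function, and it consists of $N(N+1)+2\le4N^2$ blocks.
\end{proof}

\section{ResNet approximations for Kolmogorov PDEs}\label{sec:PDE}

We begin with two classical facts. The first is the Feynman--Kac formula, which is
also the starting point of \cite{BS,JSW}. The version below is
\cite[Theorem~1.1]{BHJ} with zero nonlinearity and reversed time; see also
\cite[Section~4.4]{HHJ}. As usual, viscosity solutions are understood to be
continuous on $[0,T]\times\R^d$.

\begin{theorem}[Feynman--Kac formula]\label{FK}
Let $T\in(0,\infty)$, $d\in\N$, let $A\in\R^{d\times d}$ be symmetric and positive
semidefinite, let $g\colon\R^d\to\R^d$ be Lipschitz continuous, and let
$u\colon[0,T]\times\R^d\to\R$ be an at most polynomially growing viscosity solution
of
\begin{equation}\label{PDE}
\partial_tu=\langle\nabla_xu,g\rangle+\Tr(A\operatorname{Hess}_xu)
\quad\text{on }(0,T)\times\R^d,\qquad u(0,\cdot)=f.
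\end{equation}
Let $\mathcal W$ be a standard Brownian motion in $\R^d$, let $x\in\R^d$, and let
$X$ be the continuous solution of
$X_t=x+\int_0^tg(X_s)\,ds+\sqrt{2A}\,\mathcal W_t$. Then $u(T,x)=\E[f(X_T)]$.
\end{theorem}

The second is an elementary case of the Marcinkiewicz--Zygmund inequality. We
include the well-known counting proof.

\begin{lemma}\label{average}
Let $k,N\in\N$ and let $\xi_1,\dots,\xi_N$ be i.i.d.\ real random variables with
$\norm{\xi_1}_{2k}<\infty$ and mean zero. Then
$\norm{\frac1N\sum_{m=1}^N\xi_m}_{2k}\le kN^{-1/2}\norm{\xi_1}_{2k}$.
\end{lemma}

\begin{proof}
Expand $\E[(\sum_m\xi_m)^{2k}]$ into terms $\E[\xi_{m_1}\cdots\xi_{m_{2k}}]$. A term
vanishes if some index occurs exactly once. Every other term has at most $k$
distinct indices, so there are at most $N^kk^{2k}$ of them: list $k$ values, then
assign an entry of the list to each position. By H\"older's inequality, each term is
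at most $\norm{\xi_1}_{2k}^{2k}$.
\end{proof}

The following hypotheses are those of \cite{BS}, except that $A_d$ may be singular.

\begin{setting}\label{setting}
Let $T,\kappa\in(0,\infty)$. For $d\in\N$ and $\delta\in(0,1]$ let
$A_d\in\R^{d\times d}$ be symmetric and positive semidefinite, let $\nu_d$ be a
Borel probability measure on $\R^d$, let $f_{0,d}\colon\R^d\to\R$ and
$f_{1,d}\colon\R^d\to\R^d$ be functions, and let
$\phi^{0,d}_\delta,\phi^{1,d}_\delta\in\mathcal N$ have realizations
$\Phi^{0,d}_\delta\colon\R^d\to\R$ and $\Phi^{1,d}_\delta\colon\R^d\to\R^d$. Assume
for all $d\in\N$, $\delta\in(0,1]$, $x,y\in\R^d$ that
\begin{align}
\abs{f_{0,d}(x)}+\Tr(A_d)&\le\kappa d^\kappa(1+\norm{x}^\kappa),\label{Hf}\\
\norm{f_{1,d}(x)-f_{1,d}(y)}&\le\kappa\norm{x-y},\label{Hg}\\
\abs{\Phi^{0,d}_\delta(x)-\Phi^{0,d}_\delta(y)}
 &\le\kappa d^\kappa(1+\norm{x}^\kappa+\norm{y}^\kappa)\norm{x-y},\label{HF}\\
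\norm{\Phi^{1,d}_\delta(x)}&\le\kappa(d^\kappa+\norm{x}),\label{HG}\\
\abs{f_{0,d}(x)-\Phi^{0,d}_\delta(x)}+\norm{f_{1,d}(x)-\Phi^{1,d}_\delta(x)}
 &\le\delta\kappa d^\kappa(1+\norm{x}^\kappa),\label{Happrox}\\
\mathcal P(\phi^{0,d}_\delta)+\mathcal P(\phi^{1,d}_\delta)
 &\le\kappa d^\kappa\delta^{-\kappa}.\label{Hsize}
\end{align}
Finally, let $u_d$ be an at most polynomially growing viscosity solution of
\eqref{PDE} with $A=A_d$, $f=f_{0,d}$, and $g=f_{1,d}$.
\end{setting}

\begin{proposition}\label{main}
Assume Setting~\ref{setting}, let $p\in(0,\infty)$, $\eta\in[1,\infty)$,
$\beta=2\kappa(\kappa+1)+\eta/p$, and suppose that
$\int_{\R^d}\norm{x}^{p(2\kappa+1)}\,\nu_d(dx)\le\eta d^\eta$ for all $d\in\N$. Then
for all $d\in\N$ and $\epsilon\in(0,1]$ there is $\psi_{d,\epsilon}\in\ResNet$ with
$\ResReal_a\psi_{d,\epsilon}\in C(\R^d,\R)$,
\begin{equation}\label{error}
\left[\int_{\R^d}\abs{u_d(T,x)-(\ResReal_a\psi_{d,\epsilon})(x)}^p\,\nu_d(dx)
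\right]^{1/p}<\epsilon,
\end{equation}
and
\begin{equation}\label{size}
\ResPar(\psi_{d,\epsilon})\lesssim
d^{\kappa+2+\beta(\kappa+4)}\,\epsilon^{-(\kappa+4)}.
\end{equation}
\end{proposition}

Note that $\Phi^{1,d}_\delta$ is not assumed to be Lipschitz continuous. The
comparison of trajectories below uses the Lipschitz constant of $f_{1,d}$ only.

\begin{proof}
Fix $d$ and $\epsilon$. For an integer $n\in\N$, to be chosen in Step~iii), put
\[
N=n^2,\qquad h=T/N,\qquad f=f_{0,d},\qquad g=f_{1,d},\qquad
F=\Phi^{0,d}_{1/n},\qquad G=\Phi^{1,d}_{1/n},
\]
and let $\chi(t)=h\lfloor t/h\rfloor$. We proceed in three steps.
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item We bound the error along one deterministic path.
\item We average over $N$ Brownian paths.
\item We freeze a good sample and apply Lemma~\ref{network}.
\end{enumerate}

\textbf{Step i):} For $x\in\R^d$ and a continuous path $w\colon[0,T]\to\R^d$ with
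$w_0=0$, let $X=X(x,w)$ and $Y=Y(x,w)$ be the continuous solutions of
\begin{equation}\label{XY}
X_t=x+w_t+\int_0^tg(X_s)\,ds,\qquad Y_t=x+w_t+\int_0^tG(Y_{\chi(s)})\,ds.
\end{equation}
The first is an ordinary differential equation for $X-w$ with Lipschitz right-hand
side, and the second is an explicit recursion. So both solutions exist, are unique,
and depend continuously on $(x,w)$ in the supremum norm. Put
\[
R=R(x,w)=d^\kappa+\norm{x}+\sup_{t\le T}\norm{w_t}
+n\int_0^T\norm{w_t-w_{\chi(t)}}\,dt,
\]
so that $1\le d^\kappa\le R$. We claim that
\begin{equation}\label{key}
\abs{f(X_T)}+n\,\abs{f(X_T)-F(Y_T)}\lesssim d^\kappa R^{2\kappa+1}.
\end{equation}

Letting $\delta\to0$ in \eqref{Happrox} shows that $g$, like $G$, obeys the growth
bound \eqref{HG}. Hence for $Z\in\{X,Y\}$ the function
$Z^*_t=\sup_{s\le t}\norm{Z_s}$ satisfies
$Z^*_t\le(1+\kappa T)R+\kappa\int_0^tZ^*_s\,ds$, and Gronwall's inequality gives
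\begin{equation}\label{bound}
\norm{X_t}+\norm{Y_t}\lesssim R,\qquad t\in[0,T].
\end{equation}
Since $Y_s-Y_{\chi(s)}=(s-\chi(s))\,G(Y_{\chi(s)})+w_s-w_{\chi(s)}$, it follows from
\eqref{Hg}, \eqref{HG}, \eqref{Happrox}, and \eqref{bound} that
\begin{align*}
\rho_s:=\norm{g(Y_s)-G(Y_{\chi(s)})}
&\le\kappa\norm{Y_s-Y_{\chi(s)}}+\norm{(g-G)(Y_{\chi(s)})}\\
&\lesssim n^{-2}R+\norm{w_s-w_{\chi(s)}}+n^{-1}d^\kappa R^\kappa.
\end{align*}
By the definition of $R$ we thus have $\int_0^T\rho_s\,ds\lesssim R^{\kappa+1}/n$.
Subtracting the two equations in \eqref{XY} removes $x+w_t$ and leaves
\[
\norm{X_t-Y_t}\le\int_0^T\rho_s\,ds+\kappa\int_0^t\norm{X_s-Y_s}\,ds,
\]
so $\norm{X_T-Y_T}\lesssim R^{\kappa+1}/n$ by Gronwall's inequality. Now
\eqref{Happrox}, \eqref{HF}, and \eqref{bound} give
\[
\abs{f(X_T)-F(Y_T)}\le\abs{(f-F)(X_T)}+\abs{F(X_T)-F(Y_T)}
\lesssim d^\kappa R^\kappa\,\frac{1+R^{\kappa+1}}{n},
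\]
while \eqref{Hf} and \eqref{bound} give $\abs{f(X_T)}\lesssim d^\kappa R^\kappa$.
This proves \eqref{key}.

\medskip
\textbf{Step ii):} Let $\mathcal W^1,\dots,\mathcal W^N$ be independent standard
Brownian motions in $\R^d$ and put $w^m=\sqrt{2A_d}\,\mathcal W^m$. Let $q$ be the
smallest even integer with $q\ge p$, and let $r=q(2\kappa+1)\ge2$. For $s\le t$ the
$i$-th coordinate of $w^m_t-w^m_s$ is a centered Gaussian with variance
$2(t-s)(A_d)_{ii}$. The triangle inequality in $L^{r/2}$ and \eqref{Hf} at the
origin therefore yield
\[
\norm{w^m_t-w^m_s}_r^2\le\sum_{i=1}^d\norm{(w^m_t-w^m_s)_i}_r^2
\lesssim(t-s)\Tr(A_d)\lesssim(t-s)\,d^\kappa.
\]
We apply Doob's maximal inequality to the supremum in $R$ and Minkowski's inequality
to the integral. Since $n\sqrt h=\sqrt T$, we get for every $x\in\R^d$
\[
\norm{R(x,w^m)}_r\le d^\kappa+\norm{x}+2\norm{w^m_T}_r
+n\int_0^T\norm{w^m_t-w^m_{\chi(t)}}_r\,dt\lesssim d^\kappa+\norm{x}.
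\]
Write $X^m=X_T(x,w^m)$ and $Y^m=Y_T(x,w^m)$. As
$\norm{R^{2\kappa+1}}_q=\norm{R}_r^{2\kappa+1}$, inequality \eqref{key} shows that
\begin{equation}\label{Lq}
\norm{f(X^m)}_q+n\,\norm{f(X^m)-F(Y^m)}_q\lesssim
V(x):=d^\kappa(d^\kappa+\norm{x})^{2\kappa+1}.
\end{equation}
We split the error $e(x)=u_d(T,x)-\frac1N\sum_{m=1}^NF(Y^m)$ as
\[
e(x)=\frac1N\sum_{m=1}^N\bigl[u_d(T,x)-f(X^m)\bigr]
+\frac1N\sum_{m=1}^N\bigl[f(X^m)-F(Y^m)\bigr].
\]
The terms of the first sum are i.i.d. By Theorem~\ref{FK} they have mean zero and
$L^q$-norm at most $2\norm{f(X^1)}_q$. We use Lemma~\ref{average} for the first sum
and the triangle inequality for the second. With \eqref{Lq} and $N^{-1/2}=1/n$ this
gives
\begin{equation}\label{pointwise}
\norm{e(x)}_q\lesssim V(x)/n,\qquad x\in\R^d.
\end{equation}

\medskip
\textbf{Step iii):} The error $e(x)$ is a continuous function of
$(x,w^1,\dots,w^N)$ and hence jointly measurable. Tonelli's theorem, the inequality
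$p\le q$, \eqref{pointwise}, and the moment bound for $\nu_d$ imply
\[
\E\left[\int_{\R^d}\abs{e(x)}^p\,\nu_d(dx)\right]
\le\int_{\R^d}\norm{e(x)}_q^p\,\nu_d(dx)
\lesssim\frac{d^{p\kappa}\bigl(d^{p\kappa(2\kappa+1)}+d^\eta\bigr)}{n^p}
\lesssim\frac{d^{p\beta}}{n^p}.
\]
So the left-hand side is at most $(Cd^\beta/n)^p$ for some $C\ge1$ which depends
only on $T,\kappa,p,\eta$. Choose $n\in\N$ with
$Cd^\beta/\epsilon<n\le2Cd^\beta/\epsilon$. Then the expectation is smaller than
$\epsilon^p$, and we may fix a realization of $w^1,\dots,w^N$ for which
$\int_{\R^d}\abs{e(x)}^p\,\nu_d(dx)<\epsilon^p$.

By \eqref{XY}, the values $y_{m,k}(x)=Y_{kh}(x,w^m)$ satisfy the recursion of
Lemma~\ref{network} with the vectors $z_{m,k}=w^m_{kh}-w^m_{(k-1)h}$, which do not
depend on $x$. That lemma provides a ResNet $\psi_{d,\epsilon}$ with realization
$x\mapsto\frac1N\sum_{m=1}^NF(Y_T(x,w^m))$. It satisfies \eqref{error}, and by
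\eqref{Hsize}
\[
\ResPar(\psi_{d,\epsilon})\le36\,d^2n^4\cdot\kappa d^\kappa n^\kappa
\le36\,\kappa\,d^{\kappa+2}\bigl(2Cd^\beta/\epsilon\bigr)^{\kappa+4}.
\]
This is \eqref{size}.
\end{proof}

The theorem of Baggenstos and Salimova follows in its original form. The next
statement is \cite[Corollary~4.3]{BS}, and its case $p\ge2$ is
\cite[Proposition~4.2]{BS}.

\begin{corollary}\label{cor}
Assume Setting~\ref{setting}, let $p\in(0,\infty)$, $\eta\in[1,\infty)$, and suppose
that $\int_{\R^d}\norm{x}^{\max\{2,p\}(2\kappa+1)}\,\nu_d(dx)\le\eta d^\eta$ for all
$d\in\N$. Then there is $c\in\R$ such that for all $d\in\N$ and $\epsilon\in(0,1]$
some $\psi_{d,\epsilon}\in\ResNet$ with $\ResReal_a\psi_{d,\epsilon}\in C(\R^d,\R)$
satisfies \eqref{error} and $\ResPar(\psi_{d,\epsilon})\le cd^c\epsilon^{-c}$.
\end{corollary}

\begin{proof}
By Jensen's inequality,
$\int_{\R^d}\norm{x}^{p(2\kappa+1)}\,\nu_d(dx)\le(\eta d^\eta)^{p/\max\{2,p\}}
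\le\eta d^\eta$, so Proposition~\ref{main} applies. Let $c$ be the maximum of
$\kappa+2+\beta(\kappa+4)$, $\kappa+4$, and the constant implicit in \eqref{size}.
\end{proof}

\section{Conclusion}\label{sec:conc}

We derived the approximation theorem of \cite{BS} from the deterministic inequality
\eqref{key}, an average over Brownian paths, and a ResNet built from four explicit
maps. Nothing is lost in comparison with \cite{BS}. The activation function is
still an arbitrary continuous function, and the drift networks still need no
Lipschitz bound. For $p<2$ a lower moment of $\nu_d$ suffices, because the even
exponent $q$ is used only for fixed $x$, before we integrate against $\nu_d$.

Between blocks, the state of our ResNet has dimension $2d+1$ for every accuracy. Its
complexity is therefore linear in the number of samples, whereas the bound for the
parallel construction in \cite{BS} is quadratic. This accounts for the gain of two
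powers of $\epsilon$.

Step~i) depends on the diffusion being constant, since the driving path has to cancel
in $X-Y$. It does not apply as it stands to state-dependent diffusion coefficients.
Finally, as in \cite{BS}, the result asserts that a small network exists and says
nothing about whether a training algorithm finds it.

\end{document}
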